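# A Maximal-Step Coordinate Search for Exact Penalty Functions and the Special Role of the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** The exactness theory of non-differentiable penalty functions treats all $\ell_q$ norms, $1<q<\infty$, alike. We show that the choice of $q$ can decide whether a derivative-free local search works. The search draws its directions at random from one fixed orthonormal basis and takes, up to a tolerance, the longest step that gives sufficient decrease. We consider smooth problems with at least two independent equality constraints, a basis in general position, and a sufficiently small penalty parameter. For $q=2$, a solution satisfying the second-order sufficient conditions attracts the search almost surely from every nearby infeasible point, and accuracy $\delta$ takes $\Theta(1/\delta)$ expected iterations. This holds although every nearby feasible point is a strict local minimizer along each search direction. For every other $q\in\,]1,\infty[$, there are strongly convex quadratic programs satisfying the same assumptions on which, from open sets arbitrarily close to the solution, the search converges to non-stationary points with probability close to one.

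**Keywords** Nonlinear optimization · Exact penalty functions · Derivative-free minimization · Coordinate search · Lorentz reflections

## 1 Introduction

Exact penalty functions allow a constrained problem to be handled by unconstrained derivative-free methods. Di Pillo, Lucidi and Rinaldi [1], continuing [2], combine a global search on an $\ell_q$ penalty function with a local search on the same function. Their theory covers all $1<q<\infty$, and their experiments use $q=2$. They prove that suitable global minimizers attract every local search with sufficient decrease, provided that its accumulation points are Clarke stationary.

This proviso is demanding, because a search along finitely many directions can stall at a non-stationary kink [3]. One remedy is to use directions that are dense in the unit sphere [4, 5], as does the local search in [1]. The cost can be high: for general Lipschitz functions, the recent evaluation bound in [6] contains a factor $\delta^{1-n}$ at tolerance $\delta$. Another remedy is to smooth the function [7–9], which gives up monotone descent on the function itself.

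We ask whether either remedy is needed. *Can a monotone search along $n$ fixed directions minimize the exact penalty function, and does the answer depend on $q$?* We answer this for the search that takes the longest step allowed by the sufficient decrease condition of [1]. For equality constraints, under the regularity assumptions of Sect. 2 and with a small enough penalty parameter, we prove the following.

- For $q=2$ and an infeasible starting point near a compact feasible set, almost surely all accumulation points are Clarke stationary.
- For $q=2$, a nondegenerate solution attracts all nearby infeasible points, with expected iteration count $\Theta(1/\delta)$. The exponent does not depend on the numbers of variables and constraints.
- For every other $q\in\,]1,\infty[$, this attraction property fails on some quadratic programs with two linear constraints.

The step rule is an inexact form of the randomized Itoh–Abe method of Riis, Ehrhardt, Quispel and Schönlieb [10], which is the closest earlier work. They prove Clarke stationarity for locally Lipschitz functions by using dense directions. On quadratics, the Itoh–Abe method is known to be successive over-relaxation [11]. To our knowledge, neither convergence with finitely many directions on exact penalty functions nor its dependence on $q$ has been established before.

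For $q=2$, a maximal step turns out to act on the constraint values as a Lorentz reflection. Random products of these reflections push the iterates away from non-stationary feasible points. This is in the spirit of Furstenberg's theorem on random matrix products [12], but we prove the estimate we need directly.

Sect. 2 fixes the setting. Sect. 3 presents the algorithm and proves stationarity. Sect. 4 treats attraction for $q=2$, and Sect. 5 its failure for $q\ne2$. Sect. 6 concludes.

## 2 Preliminaries

We study the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1}$$

where $f:\Omega\to\Re$ and $h:\Omega\to\Re^m$ are twice continuously differentiable on an open set $\Omega\subseteq\Re^n$, and $2\le m\le n$. Let $\mathcal F$ be the feasible set and $J(x)$ the Jacobian of $h$. The penalty function is

$$P_q(x;\varepsilon)=f(x)+\frac1\varepsilon\|h(x)\|_q,\qquad 1<q<\infty, \tag{2}$$

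extended by $+\infty$ outside $\Omega$. We measure infeasibility and non-stationarity by

$$v(x)=\|h(x)\|_2,\qquad r(x)=\min_\lambda\|\nabla f(x)+J(x)'\lambda\|_2 .$$

An orthonormal basis $d_1,\dots,d_n$ is fixed throughout.

**Definition 2.1** A point $x\in\mathcal F$ is *regular* iff $J(x)$ has rank $m$ and the vectors $J(x)d_1,\dots,J(x)d_n$ are pairwise linearly independent.

The next two assumptions are used separately.

**Assumption 2.1** The set $\mathcal F$ is nonempty and compact, and all its points are regular.

**Assumption 2.2** The point $x^\star$ is a regular KKT point with multiplier $\lambda^\star$, and the Hessian of $L=f+(\lambda^\star)'h$ at $x^\star$ is positive definite on $\ker J(x^\star)$.

Pairwise independence can be obtained by one random rotation of the basis.

**Proposition 2.1** *If $x\in\mathcal F$ and $J(x)$ has rank $m$, then $x$ is regular for almost every orthonormal basis. If $J$ has rank $m$ throughout $\mathcal F$ and $2m>n+1$, then, for almost every orthonormal basis, all feasible points are regular.*

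*Proof* Let $X$ be $\{x\}$ in the first case and the manifold $\mathcal F$ in the second. In both cases $\dim X+1<m$. Let $S$ be the unit circle of a coordinate plane, and consider $(x,\xi,U)\mapsto J(x)U\xi$ on $X\times S\times O(n)$. At a zero of this map, variations of $U$ move $U\xi$ in every direction of $(U\xi)^\perp$, and $J(x)$ maps this subspace onto $\Re^m$. The zeros therefore form a $C^1$ manifold of dimension less than $\dim O(n)$. Its projection on $O(n)$ is a null set. □

**Remark 2.1** Adding a variable $z$ with the constraint $z=0$ raises both $m$ and $n$ by one. Thus $m\ge2$ and $2m>n+1$ can always be arranged.

**Remark 2.2** Inequalities $g(x)\le0$, including the transformed bounds of [1], can be written as $h_j(x,z)=g_j(x)+z_j^2=0$. Since $\min_z\|h(x,z)\|_q=\|g^+(x)\|_q$, minimizing (2) over $z$ gives the penalty function of [1].

Suppose that a solution satisfies linear independence, strict complementarity and second-order sufficiency. Then the new Jacobian has full rank. The new Hessian adds the terms $2\lambda_j^\star\,dz_j^2$, and so it is positive definite on the new tangent space. Hence, with at least two constraints, Assumption 2.2 holds for almost every basis of the $(x,z)$-space.

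A prime denotes transposition for vectors and matrices, and differentiation for scalar functions. Unmarked norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Maximal-Step Coordinate Search Algorithm

Fix $\nu>0$. A step $t\in\Re$ from $x$ along $d_i$ is *acceptable* iff

$$P_q(x+td_i;\varepsilon)\le P_q(x;\varepsilon)-\nu t^2 .$$

The MSCS (Maximal-Step Coordinate Search) algorithm uses function values only.

> **MSCS Algorithm (iteration $k$)**
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past. Set $\eta=v(x^k)^2$.
> 2. If $\eta=0$, or if neither $\eta$ nor $-\eta$ is acceptable, set $\beta^k=0$ and go to Step 4.
> 3. Let $\bar\eta\in\{\eta,-\eta\}$ be acceptable. Test $2\bar\eta,4\bar\eta,\dots$ until a step is not acceptable. By bisection between the last two steps, find an integer $j\ge1$ such that $j\bar\eta$ is acceptable and $(j+1)\bar\eta$ is not. Set $\beta^k=j\bar\eta$.
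> 4. Set $x^{k+1}=x^k+\beta^kd_i$.

In this section and the next, $q=2$ and $P=P_2(\cdot\,;\varepsilon)$. When discussing a single iteration from $x$, we write $\beta$ for the step, $x^+$ for the new point, and $\mathrm E$ for the average over $i$.

Call $(\bar x,\bar\varepsilon)$, with $\bar\varepsilon\ge0$, a *base pair* iff $\bar x$ is regular and

$$\bar\varepsilon\nabla f(\bar x)+J(\bar x)'\mu=0\quad\text{for some }\mu\text{ with }\|\mu\|<1 .$$

Examples are $(\bar x,0)$ for every regular $\bar x$, and $(x^\star,\varepsilon)$ when $\varepsilon\|\lambda^\star\|<1$. Fix a nonempty compact set $\mathcal K$ of base pairs, and let $\rho$ be the distance from $(x,\varepsilon)$ to $\mathcal K$. The constants in the next two lemmas depend only on $f$, $h$, $\nu$, $\mathcal K$ and the basis.

On $\Re^{1+m}$ we use the Lorentz form and cone

$$\langle y,z\rangle=-y_0z_0+\sum_{j=1}^m y_jz_j,\qquad \mathcal C=\{y:\ y_0\ge\|(y_1,\dots,y_m)\|\}.$$

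Define

$$w=w(x)=\big(v(x),h(x)\big)\in\partial\mathcal C,\qquad a_i=\big(-\varepsilon\nabla f(x)'d_i,\ J(x)d_i\big).$$

At a base pair, $a_i=(\mu'Jd_i,Jd_i)$ with $Jd_i\neq0$. By compactness, $\langle a_i,a_i\rangle\ge c$ for small $\rho$. We may therefore set

$$t_i=-\frac{2\langle w,a_i\rangle}{\langle a_i,a_i\rangle},\qquad R_iw=w+t_ia_i .$$

The linear involution $R_i$ is the Lorentz reflection along $a_i$.

**Lemma 3.1** *Let $\varepsilon>0$ and $v=v(x)>0$, and let $\rho$ be sufficiently small. Then an iteration from $x$ uses at most $C\log(1/v)$ evaluations, $x^+$ is infeasible, $|\beta|\le Cv$, and*

$$\beta=t_i+O(v^2),\qquad w(x^+)=R_iw+O(v^2),\qquad \varepsilon\big(P(x)-P(x^+)\big)=O(v^2). \tag{3}$$

*Proof* If $\langle a,a\rangle>0$, then $w+ta\in\mathcal C$ iff $t$ lies between $0$ and $-2\langle w,a\rangle/\langle a,a\rangle$. Indeed, these are the values of $t$ for which $\langle w+ta,w+ta\rangle\le0$. The corresponding segment starts in $\mathcal C$ and avoids the origin, so it cannot enter $-\mathcal C$. In particular, $R_iw\in\partial\mathcal C$.

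A step $t$ is acceptable iff $\mathcal C$ contains the vector

$$\big(v-\varepsilon[f(x+td_i)-f(x)]-\varepsilon\nu t^2,\ \ h(x+td_i)\big).$$

This vector equals $w+t\tilde a(t)$, where $\tilde a(t)=a_i+O(|t|)$. Hence there is a constant $t_0>0$ such that, for $|t|\le t_0$,

$$t\text{ is acceptable}\iff t\text{ lies between }0\text{ and }z(t):=-\frac{2\langle w,\tilde a(t)\rangle}{\langle\tilde a(t),\tilde a(t)\rangle}. \tag{4}$$

Moreover, $z(t)=t_i+O(v|t|)$ and $|z(t)|\le Cv$.

Each trial step is $\pm v^2$, or is at most twice an acceptable trial step in modulus. By induction, for small $v$, all trial steps lie in $[-t_0,t_0]$ and are $O(v)$. This gives the evaluation bound, and $z(t)=t_i+O(v^2)$ at every trial step.

If $\beta=0$, then $z(\eta)<\eta$ and $z(-\eta)>-\eta$. If $\beta>0$, then $\beta\le z(\beta)$ and $z(\beta+\eta)<\beta+\eta$. The case $\beta<0$ is symmetric. In all cases $\beta=t_i+O(v^2)$.

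Thus $h(x^+)$ agrees with the last $m$ components of $R_iw$ up to $O(v^2)$. Since $R_iw\in\partial\mathcal C$, taking norms gives

$$v(x^+)=v-\varepsilon t_i\nabla f(x)'d_i+O(v^2),$$

and (3) follows. Finally, $R_i$ is an involution of bounded norm, so $\|R_iw\|\ge cv$ and $w(x^+)\ne0$. □

**Remark 3.1** If $x$ is feasible, then $w=0$, and $t\tilde a(t)\notin\mathcal C$ for $0<|t|\le t_0$, even when $\nu=0$. So every feasible point with small $\rho$ is a strict local minimizer of $P$ along each $d_i$. This is why the starting point must be infeasible.

The next lemma shows that those feasible points that are not stationary repel the iterates.

**Lemma 3.2** *There is a function $H=H(x,\varepsilon)$, defined near $\mathcal K$, with $cv\le H\le Cv$ and the following property. If $\varepsilon>0$, $v(x)>0$ and $\rho$ is sufficiently small, then $\ell=\log\big(H(x^+,\varepsilon)/H(x,\varepsilon)\big)$ satisfies*

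$$\mathrm E\,\ell\ge c\,\varepsilon^2r(x)^2-Cv(x),\qquad |\ell|\le C\rho . \tag{5}$$

*Moreover,*

$$\mathrm E\,\beta^2\ge c\,v(x)^2. \tag{6}$$

*Proof* Let $\hat a_i=a_i/\sqrt{\langle a_i,a_i\rangle}$ and $My=\sum_i\langle y,\hat a_i\rangle\hat a_i$. At a base pair, the $\hat a_i$ span the Lorentz-orthogonal complement of $(1,\mu)$, on which the form is positive definite. So $0$ is a simple eigenvalue of $M$, with eigenvector $(1,\mu)$, and the other eigenvalues are positive.

By compactness, near $\mathcal K$ the eigenvalue of least modulus remains real and simple. Its eigenvector $u$, normalized by $\langle u,u\rangle=-1$ and $u_0>0$, is a bounded $C^1$ function of $(x,\varepsilon)$. We define

$$H=-\langle w,u\rangle .$$

Then $cv\le H\le Cv$. Decompose

$$\hat a_i=s_iu+\sqrt{1+s_i^2}\;p_i,\qquad w=H(u+\omega),$$

where $p_i$ and $\omega$ are unit vectors of the Euclidean space $(u^\perp,\langle\cdot,\cdot\rangle)$. Put $\zeta_i=\langle p_i,\omega\rangle$. The vector $s$ vanishes on $\mathcal K$, so $\|s\|\le C\rho$. Regularity and compactness give

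$$\sum_i\zeta_i^2\ge c,\qquad \zeta_i^2+\zeta_j^2\le1+|\langle p_i,p_j\rangle|\le2-c\quad(i\ne j). \tag{7}$$

We have $\langle w,\hat a_i\rangle=H\big(\sqrt{1+s_i^2}\,\zeta_i-s_i\big)$. Together with (3) and (7), this proves (6).

Since $Mu=-\sum_is_i\hat a_i$ is parallel to $u$,

$$\sum_is_i\sqrt{1+s_i^2}\;p_i=0 . \tag{8}$$

During the iteration $u$ changes by $O(v)$. Hence (3) yields $H(x^+,\varepsilon)=-\langle R_iw,u\rangle+O(v^2)$, and so

$$\begin{aligned}\ell&=\log\Big(1+2s_i^2-2s_i\sqrt{1+s_i^2}\,\zeta_i\Big)+O(v)\\&=-2s_i\sqrt{1+s_i^2}\,\zeta_i+2s_i^2(1-\zeta_i^2)+O(|s_i|^3+v).\end{aligned}$$

This gives $|\ell|\le C\rho$. By (8), the first term has mean zero.

Let $|s_i|$ be maximal. By (8), some $j\ne i$ satisfies $|s_j|\ge|s_i|/(2n)$. Applying (7) to this pair, we get $\sum_l s_l^2(1-\zeta_l^2)\ge c\|s\|^2$. For small $\rho$ the cubic terms are absorbed, so that $\mathrm E\,\ell\ge c\|s\|^2-Cv$.

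Finally, write $u=u_0(1,\hat\mu)$. Then

$$s_i=-\frac{u_0\,d_i'\big(\varepsilon\nabla f(x)+J(x)'\hat\mu\big)}{\sqrt{\langle a_i,a_i\rangle}},$$

and therefore $\|s\|\ge c\,\varepsilon r(x)$. □

We can now establish the stationarity property that [1] requires of its local search.

**Theorem 3.1** *Let $q=2$ and let Assumption 2.1 hold. There exist $\bar\varepsilon>0$ and an open set $\mathcal U\supset\mathcal F$ such that, for all $\varepsilon\in\,]0,\bar\varepsilon]$ and $x^0\in\mathcal U\setminus\mathcal F$:*

*(i) the MSCS iterates are bounded, and almost surely each accumulation point is a KKT point of (1) and a Clarke stationary point of $P$;*

*(ii) for all $K\ge1$, with $C$ independent of $x^0$ and $K$,*

$$\frac1K\sum_{k<K}\mathrm E\big[v(x^k)+r(x^k)^2\big]\le C\Big(\frac1{\sqrt K}+\frac{|\log v(x^0)|}K\Big).$$

*Proof* Take $\mathcal K=\mathcal F\times\{0\}$. Choose a compact neighborhood $\mathcal N$ of $\mathcal F$ on which $J$ has full rank and both lemmas apply for all small $\varepsilon$. By compactness and $|\beta|\le Cv$, there is $\bar v>0$ such that $x\in\mathcal N$ and $v(x)\le2\bar v$ imply $x^+\in\mathcal N$.

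Let $\mathcal U=\{x\in\operatorname{int}\mathcal N:v(x)<\bar v\}$, and require $\bar\varepsilon(\max_{\mathcal N}f-\min_{\mathcal N}f)\le\bar v$. If $x^k\in\mathcal N$, then $P(x^k)\le P(x^0)$ gives $v(x^k)\le2\bar v$. By induction, all iterates are infeasible and lie in $\mathcal N$.

Fix $\varepsilon$, and let subscripts denote values at $x^k$. Sufficient decrease and (6) give $\sum_k\mathrm E\,v_k^2\le C$, hence $\sum_{k<K}\mathrm E\,v_k\le C\sqrt K$. Summing (5), and using that $H$ is bounded above, we obtain (ii).

It follows that $v_k\to0$ almost surely and, by Fatou's lemma, that $\liminf r_k=0$ almost surely. From $e^\ell\ge1+\ell$ and (5),

$$\mathrm E[H_{k+1}\mid x^k]\ge H_k+c\,v_kr_k^2-Cv_k^2 .$$

Thus $\sum_k\mathrm E[v_kr_k^2]<\infty$. Since $r$ is Lipschitz on $\mathcal N$,

$$|r_{k+1}^3-r_k^3|\le C(v_kr_k^2+v_k^2).$$

The right-hand side is almost surely summable. Hence $r_k$ converges, and its limit is zero. All accumulation points are therefore KKT points.

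At a feasible point, the Clarke subdifferential of $P$ is $\{\nabla f+J'\lambda:\varepsilon\|\lambda\|\le1\}$. The KKT multipliers are bounded on $\mathcal F$, so (i) holds if $\bar\varepsilon$ is small enough. □

For the reformulation of Remark 2.2, this theorem concerns the equality form, and it gives no sign condition on the multipliers.

## 4 Attraction to a Solution for the Euclidean Norm

We now allow every $\varepsilon$ with $\varepsilon\|\lambda^\star\|<1$, which is the classical range for local exactness [13]. Put

$$\Delta(x)=P(x)-P(x^\star),\qquad K_\delta=\inf\{k:\Delta(x^k)\le\delta\}.$$

**Theorem 4.1** *Let $q=2$, let Assumption 2.2 hold, and let $\varepsilon\|\lambda^\star\|<1$. There is an open neighborhood $\mathcal L$ of $x^\star$ such that, for every infeasible $x^0\in\mathcal L$:*

*(i) the MSCS iterates remain in $\mathcal L$ and converge to $x^\star$ almost surely;*

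*(ii) for $0<\delta<\Delta_0:=\Delta(x^0)$, every run satisfies $K_\delta\ge c\,(1/\delta-1/\Delta_0)$, and*

$$\mathrm E\,K_\delta\le CQ,\qquad Q:=\frac1\delta+\frac1{\Delta_0}\log^2\frac{\Delta_0}{v(x^0)};$$

*(iii) the expected number of evaluations in the first $K_\delta$ iterations is at most $CQ\log(1/\delta)$.*

*The constants depend on the problem, the basis, $\varepsilon$ and $\nu$, but not on $x^0$ or $\delta$.*

*Proof* We first record that, near $x^\star$,

$$c\big(v+\|x-x^\star\|^2\big)\le\Delta\le C(v+r^2). \tag{9}$$

The function $P-L=v/\varepsilon-(\lambda^\star)'h$ lies between $cv$ and $Cv$. For large $C$, the Hessian of $L+Cv^2$ at $x^\star$ is positive definite. This gives the lower bound. The Jacobian of the KKT system is nonsingular, so $\|x-x^\star\|\le C(v+r)$. Together with $L(x)-L(x^\star)\le C\|x-x^\star\|^2$, this gives the upper bound.

Take $\mathcal K=\{(x^\star,\varepsilon)\}$, and a ball around $x^\star$ on which (9) and both lemmas hold. Let $\mathcal L$ be the part of this open ball where $\Delta<\bar\delta$. By (9), monotonicity and $|\beta|\le Cv$, the set $\mathcal L$ is invariant for small $\bar\delta\le1/e$. By (3) and (5), we may also assume that $\Delta(x^+)\ge\Delta(x)/2$ and $|\ell|\le1$.

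Choose $\kappa>0$ such that $y:=\kappa H/\Delta\le1$ on $\mathcal L\setminus\mathcal F$. For constants $A>0$ and $B\ge1$, to be fixed below, define

$$Y=B-\log y,\qquad \Phi=\frac{A-Y^2}{\Delta}.$$

A superscript $+$ marks values at $x^+$. Let $D=1/\Delta^+-1/\Delta$. From (3), (5), (6) and (9),

$$0\le D\le Cy^2,\qquad \mathrm E\,D\ge cy^2,\qquad \frac{\mathrm E\,\ell}\Delta\ge c-Cy,\qquad \frac{\ell^2}\Delta\le C. \tag{10}$$

The bound $D\le C$ already proves the lower bound in (ii).

Since $\Delta^+\le\Delta$, we have $0<Y^+\le Y-\ell\le2Y$. Therefore

$$\Phi^+-\Phi=\big(A-(Y^+)^2\big)D+\frac{Y^2-(Y^+)^2}\Delta\ \ge\ AD-4Y^2D+\frac{2Y\ell-\ell^2}\Delta .$$

By (10), there are $c_1,C_1>0$, independent of $A$ and $B$, such that

$$\mathrm E[\Phi^+-\Phi]\ge c_1Ay^2+2c_1Y-C_1-C_1Y(y+Yy^2).$$

Fix $B\ge\max\{1,2C_1/c_1\}$, so that $C_1\le c_1Y/2$. Since $y+Yy^2\to0$ as $y\to0$, there is $\bar y\in\,]0,1[$ such that $C_1(y+Yy^2)\le c_1/2$ for $y\le\bar y$. Fix $A$ so large that $c_1Ay^2\ge C_1Y(y+Yy^2)$ for $y\in[\bar y,1]$. Then

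$$\mathrm E[\Phi^+-\Phi]\ge c_1Y\qquad\text{on }\mathcal L\setminus\mathcal F .$$

For $k\le K_\delta$ we have $\Delta(x^k)\ge\delta/2$, hence $\Phi(x^k)\le2A/\delta$. Summing up to $\min\{K_\delta,K\}$ and letting $K\to\infty$, we obtain

$$c_1\,\mathrm E\sum_{k<K_\delta}Y(x^k)\le\frac{2A}\delta+\frac{Y(x^0)^2}{\Delta_0}\le CQ .$$

As $Y\ge1$, this completes (ii). In particular, $\Delta(x^k)\to0$ almost surely, and (i) follows from (9). Finally, for $k<K_\delta$ we have $\log(1/v(x^k))\le C\,Y(x^k)\log(1/\delta)$, so Lemma 3.1 gives (iii). □

A maximal step lowers $P$ by only $O(v^2)$, although a decrease of order $v$ is available. Taking that larger decrease, as an exact linesearch would, destroys the attraction property.

**Proposition 4.1** *Under the assumptions of Theorem 4.1, let $I_k$ be the connected component of $0$ in $\{t:P(x^k+td_i)\le P(x^k)\}$. Replace Steps 2–3 by a rule that chooses $\beta^k\in I_k$ and achieves at least a fixed fraction $\theta>0$ of the largest decrease on $I_k$. Then, for $x^0\ne x^\star$ sufficiently close to $x^\star$,*

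$$\Pr\{x^k\to x^\star\}\le\frac{C\,v(x^0)}{\|x^0-x^\star\|}.$$

*Proof* By (4) with $\nu=0$ and Remark 3.1, $I_k\subseteq[-Cv,Cv]$. So small sets $\mathcal L$ are again invariant.

Let $v>0$. By (3) and (6), some $i$ has $|t_i|\ge cv$, and then $t_i/2\in I_k$ by (4). The vector $w+t_ia_i/2$ lies in $\mathcal C$, has norm $O(v)$, and has Lorentz square $-t_i^2\langle a_i,a_i\rangle/4\le-cv^2$. Its first component thus exceeds the norm of the others by $cv$. Hence the step $t_i/2$ lowers $P$ by at least $cv$.

For $V=P-L$ and small $\mathcal L$, it follows that

$$\mathrm E\,V(x^+)\le V(x)-c\theta v+C\|x-x^\star\|\,v\le V(x)-\tfrac12c\theta v .$$

Therefore $\mathrm E\sum_k|\beta^k|\le Cv(x^0)$, and Markov's inequality concludes the proof. □

When $m<n$, this bound is arbitrarily small on suitable open subsets of every neighborhood of $x^\star$.

## 5 Loss of Attraction for the Other Norms

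Fix $q\in\,]1,\infty[$ with $q\ne2$, and $\varepsilon\in\,]0,1[$. For a $2\times n$ matrix $J=[b_1,\dots,b_n]$ with pairwise independent columns, consider

$$\min\ \tfrac12\|x\|^2-(Jx)_1\quad\text{s.t.}\quad Jx=0, \tag{11}$$

with the canonical basis as search directions. Assumption 2.2 holds at $x^\star=0$, with $\lambda^\star=(1,0)'$. Moreover,

$$P_q(x;\varepsilon)=\tfrac12\|x\|^2+\tfrac1\varepsilon N(Jx),\qquad N(y)=\|y\|_q-\varepsilon y_1\ge(1-\varepsilon)\|y\|_q .$$

So the penalty function is exact and strongly convex, and $0$ is its only Clarke stationary point.

The curve $\Gamma=\{N=1\}$ is $C^1$ and strictly convex. For $\omega\in\Gamma$ and $b\ne0$, let

$$\psi(\omega,b,\tau)=\frac{N(\omega+\tau b)-1}\tau\quad(\tau\neq0),\qquad\psi(\omega,b,0)=\nabla N(\omega)'b .$$

This function is continuous, is nondecreasing in $\tau$, and changes sign at a unique zero $\tau=\gamma_b(\omega)$. Hence $\gamma_b(\omega)$ is continuous in $(b,\omega)$. The involution

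$$F_b(\omega)=\omega+\gamma_b(\omega)\,b$$

exchanges the endpoints of each chord of $\Gamma$ parallel to $b$.

We will choose the columns so that random compositions of the $F_{b_i}$ produce a systematic motion along $\ker J$. Write $\gamma=\gamma_{(1,0)}$, and let $\Lambda$ be the measure $|d\omega_1|/|\omega_2|$ on $\Gamma$. The assumption $q\ne2$ enters only through the next lemma.

**Lemma 5.1** *The measure $\Lambda$ is finite, and $\int_\Gamma\gamma\,d\Lambda\ne0$.*

*Proof* The curve has equation $|\omega_2|^q=G(\omega_1)$, where

$$G(s)=(1+\varepsilon s)^q-|s|^q,\qquad s_-:=-\frac1{1+\varepsilon}\le s\le s_+:=\frac1{1-\varepsilon}.$$

The zeros $s_\pm$ are simple and $q>1$, so $\Lambda$ is finite. Since $G^{1/q}$ is strictly concave, $G'$ vanishes only at the maximizer $s_0$. For $s\in\,]s_-,s_0[$, define $\sigma=\sigma(s)>s_0$ by $G(\sigma)=G(s)$. A change of variables on $]s_0,s_+[$ gives

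$$\int_\Gamma\gamma\,d\Lambda=2\int_{s_-}^{s_0}\frac{\sigma-s}{G(s)^{1/q}}\cdot\frac{G'(s)+G'(\sigma)}{G'(\sigma)}\,ds .$$

It suffices to show that $G'(s)+G'(\sigma)$ never vanishes.

Write $[z]^a=|z|^a\operatorname{sgn}z$, and set

$$\chi(z)=\frac{[z]^{q-1}-z}{1-|z|^q},\qquad -1<z<1 .$$

The function $\chi$ is odd and continuous, and

$$\chi(e^{-2\tau})=\frac{\sinh((2-q)\tau)}{\sinh(q\tau)},\qquad\tau>0 .$$

Since $0<|2-q|<q$ and $z\coth z$ increases for $z>0$, logarithmic differentiation shows that the modulus of this ratio strictly decreases. Hence $\chi$ is strictly monotone on $]-1,1[$.

For $|a|<b$ we have the identity

$$(b-a)\big([a]^{q-1}+b^{q-1}\big)=\big(b^q-|a|^q\big)\big(1+\chi(a/b)\big).$$

The equation $G(\sigma)=G(s)$ gives

$$D:=|\sigma|^q-|s|^q=(1+\varepsilon\sigma)^q-(1+\varepsilon s)^q>0,$$

so $\sigma>|s|$. Apply the identity to $(1+\varepsilon s,1+\varepsilon\sigma)$ and to $(s,\sigma)$, and subtract:

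$$\frac{\sigma-s}q\big(G'(s)+G'(\sigma)\big)=D\Big[\chi\Big(\frac{1+\varepsilon s}{1+\varepsilon\sigma}\Big)-\chi\Big(\frac s\sigma\Big)\Big].$$

The first argument of $\chi$ exceeds the second, so the right-hand side is nonzero. □

Let $\varsigma\in\{-1,1\}$ be the sign of $\int\gamma\,d\Lambda$. Two nearly parallel directions produce orbits distributed approximately in proportion to $\Lambda$.

**Lemma 5.2** *Let $b=(0,1)$, $\tilde b=(\alpha,1)$ and $T=F_{\tilde b}\circ F_b$. For sufficiently small $\alpha>0$, every $T$-invariant probability measure $\pi$ on $\Gamma$ satisfies $\varsigma\int\gamma\,d\pi>0$.*

*Proof* Since $F_b(\omega)=(\omega_1,-\omega_2)$, the point $\tilde\omega=T\omega$ satisfies

$$\tilde\omega_1-\omega_1=\alpha(\omega_2+\tilde\omega_2). \tag{12}$$

A fixed point of $T$ would be one of the *tips* $(s_\pm,0)$, with $\tilde b$ tangent there. The tangents at the tips are vertical, so $T$ has no fixed point.

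As $\alpha\to0$, the map $T$ tends uniformly to the identity. For small $\alpha$, let $A(\omega)$ be the short arc from $\omega$ to $T\omega$. By continuity, all these arcs have the same orientation. Call *turn* an orbit segment $\omega,T\omega,\dots,T^{j-1}\omega$, with $j$ minimal such that the corresponding arcs cover $\Gamma$. Apart from the last one, these arcs have disjoint interiors. We claim that, uniformly over all turns,

$$2\alpha\sum_{\omega\in\text{turn}}\gamma(\omega)\longrightarrow\int_\Gamma\gamma\,d\Lambda\qquad(\alpha\to0). \tag{13}$$

Let $U$ consist of two small arcs around the tips, so that $|\omega_2|$ is monotone on each half of each arc. If $A(\omega)\subseteq U$ contains no tip, then (12) gives

$$\Lambda(A(\omega))\ge\frac{|\tilde\omega_1-\omega_1|}{\max\{|\omega_2|,|\tilde\omega_2|\}}\ge\alpha .$$

Thus a turn has at most $\Lambda(U)/\alpha+O(1)$ points with $A(\omega)\subseteq U$. They contribute $O(\Lambda(U)+\alpha)$ to the left-hand side of (13).

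The remaining arcs stay away from the tips, and (12) gives $\Lambda(A(\omega))=2\alpha(1+o(1))$ uniformly for them. They contribute a Riemann sum equal to $\int_{\Gamma\setminus U}\gamma\,d\Lambda+o(1)$. Letting $\alpha\to0$ and then shrinking $U$ proves (13).

For small fixed $\alpha$, the sum of $\varsigma\gamma$ over any turn is therefore at least $1$. By compactness, the number of points in a turn is bounded. Hence $\varsigma\sum_{j<K}\gamma\circ T^j>0$ on $\Gamma$ for some $K$. Integration against $\pi$ completes the proof. □

We now turn this statement about averages into a pointwise inequality, by the usual duality between stationary measures and corrector functions.

**Lemma 5.3** *There exist $n$ and a nonempty open set $\mathcal J$ of $2\times n$ matrices with pairwise independent columns, with the following property. For each $J\in\mathcal J$ there are a unit vector $\xi\in\ker J$ and a continuous $\varphi:\Gamma\to\Re$ such that*

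$$\sum_{i=1}^n\big[\xi_i\gamma_{b_i}(\omega)+\varphi(F_{b_i}\omega)-\varphi(\omega)\big]>0\qquad\text{for all }\omega\in\Gamma . \tag{14}$$

*Proof* Fix $\alpha$ as in Lemma 5.2. For $n=2K+1$, take as columns $K$ copies of $b$, $K$ copies of $\tilde b$, and $b_n=(1,0)$. We claim that, for some $K$ and some continuous $\varphi$,

$$\varsigma\gamma_{b_n}+\sum_{i=1}^n(\varphi\circ F_{b_i}-\varphi)>0\quad\text{on }\Gamma . \tag{15}$$

Suppose not. For each $K$, the left-hand sides of (15) form an affine subspace of $C(\Gamma)$ that misses the open cone of positive functions. The Hahn–Banach theorem gives a probability measure $\pi_K$ such that

$$\varsigma\int\gamma\,d\pi_K\le0,\qquad\int\sum_i(\varphi\circ F_{b_i}-\varphi)\,d\pi_K=0\quad\text{for all }\varphi\in C(\Gamma).$$

Divide the second relation by $K$ and pass to a weak limit point $\pi$. Then $\varsigma\int\gamma\,d\pi\le0$ and

$$\int(\varphi\circ F_b+\varphi\circ F_{\tilde b}-2\varphi)\,d\pi=0\quad\text{for all }\varphi\in C(\Gamma).$$

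Apply this to $\varphi\circ W$, where $W$ runs through the alternating compositions

$$\dots,\ F_bF_{\tilde b},\ F_b,\ \mathrm{id},\ F_{\tilde b},\ F_{\tilde b}F_b,\ \dots$$

The neighbors of $W$ in this list are $WF_b$ and $WF_{\tilde b}$. So the numbers $\int\varphi\circ W\,d\pi$ form a bounded arithmetic progression, which must be constant. Thus $\pi$ is $T$-invariant, contradicting Lemma 5.2. This proves (15).

By compactness of $\Gamma$, (15) persists under small perturbations of the columns. Let $\mathcal J$ be the set of matrices with pairwise independent columns in a small open neighborhood of the matrix just constructed.

For $J\in\mathcal J$, write $(0,\dots,0,\varsigma)'=\xi+J'z$ with $\xi\in\ker J$. Since

$$(J'z)_i\,\gamma_{b_i}(\omega)=z'(F_{b_i}\omega-\omega),$$

replacing $\varphi(\omega)$ by $\varphi(\omega)+z'\omega$ turns (15) into (14). Evaluating (14) at a maximizer of $\varphi$ shows that $\xi\neq0$. It remains to divide $\xi$ and $\varphi$ by $\|\xi\|$. □

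**Theorem 5.1** *Let $q\in\,]1,\infty[$, $q\ne2$, and $\varepsilon\in\,]0,1[$. Let $J\in\mathcal J$, $\nu>0$ and $p\in\,]0,1[$. Every neighborhood of the solution of (11) contains a nonempty open set of infeasible points from which, with probability at least $p$, the MSCS iterates converge to a feasible point that is not Clarke stationary for $P_q(\cdot\,;\varepsilon)$.*

*Proof* For infeasible $x$, put $V=N(Jx)$ and $\omega=Jx/V\in\Gamma$. The step $V\tau$ along the $i$-th coordinate is acceptable iff

$$\tau\Big[\psi(\omega,b_i,\tau)+\varepsilon x_i+\varepsilon\big(\tfrac12+\nu\big)V\tau\Big]\le0 .$$

The bracket is strictly increasing in $\tau$ and has a unique zero $\tau_i$. The acceptable steps therefore form the interval between $0$ and $V\tau_i$, and $\beta=V\tau_i+O(V^2)$.

By monotonicity of $\psi$ and compactness of $\Gamma$, we have $\tau_i=\gamma_{b_i}(\omega)+o(1)$ uniformly as $x\to0$. Consequently,

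$$|\beta|\le CV,\qquad\frac{V^+}V=1-\varepsilon x_i\tau_i+O(V),\qquad\omega^+=F_{b_i}\omega+o(1).$$

In particular, $x^+$ is infeasible.

For small $\theta>0$, let $\mathcal B$ be the closed ball with center $\theta\xi$ and radius $\theta^2$. It does not contain $0$. On $\mathcal B$ we have $V=O(\theta^2)$ and $x_i=\theta\xi_i+O(\theta^2)$. Hence $Z=Ve^{-\varepsilon\theta\varphi(\omega)}$ satisfies, uniformly on $\mathcal B\setminus\mathcal F$,

$$\frac{Z^+}Z=1-\varepsilon\theta\big[\xi_i\gamma_{b_i}(\omega)+\varphi(F_{b_i}\omega)-\varphi(\omega)\big]+o(\theta).$$

By (14), $\mathrm E\,Z^+\le(1-c\theta)Z$ for all sufficiently small $\theta$.

Let $S$ be the first index with $x^S\notin\mathcal B$. Since $Z$ and $V$ are comparable,

$$\mathrm E\sum_{k<S}\big(|\beta^k|+V(x^k)\big)\le\frac{C\,V(x^0)}\theta . \tag{16}$$

If $\|x^0-\theta\xi\|<\theta^2/2$, leaving $\mathcal B$ requires a path of length at least $\theta^2/2$. By Markov's inequality, $\Pr\{S<\infty\}\le C_2V(x^0)/\theta^3$ for a constant $C_2$. This bound is below $1-p$ on the nonempty open set

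$$\big\{x:\ \|x-\theta\xi\|<\theta^2/2,\ \ 0<V(x)<(1-p)\theta^3/C_2\big\}.$$

On the event $S=\infty$, (16) shows that the iterates almost surely converge to a feasible point of $\mathcal B$. This point differs from $0$, so it is not stationary. Since $\theta$ can be taken arbitrarily small, the proof is complete. □

Theorems 4.1 and 5.1 together answer the question of Sect. 1.

**Corollary 5.1** *Let $1<q<\infty$ and $1/q+1/q^*=1$. The following property holds if and only if $q=2$. For every problem (1) and basis satisfying Assumption 2.2, and every $\varepsilon>0$ with $\varepsilon\|\lambda^\star\|_{q^*}<1$, the MSCS iterates on $P_q(\cdot\,;\varepsilon)$ converge almost surely to $x^\star$ from all infeasible points of some neighborhood of $x^\star$.*

## 6 Conclusions

Near a regular nondegenerate solution, the Euclidean exact penalty function can be minimized by monotone descent along $n$ fixed directions, provided that the search starts infeasible and takes maximal steps. No other $\ell_q$ norm with $1<q<\infty$ gives this search the same guarantee. For global schemes such as that of [1], this provides a theoretical reason to choose $q=2$, and a local phase that needs no dense directions.

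We have not tested the method numerically, and we do not claim that it competes with methods that model $f$ and $h$ separately. Inequality constraints are covered only through the slack variables of Remark 2.2. The dimension of the examples in Sect. 5 depends on $q$ and $\varepsilon$ and is not explicit. It remains open whether three variables always suffice, and what happens when the coordinates are visited cyclically.
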